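# Label Noise Forces Logarithmic Interaction Order in Structured t-Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

$t$-logistic regression gains robustness from a heavy-tailed family of distributions, and its probabilistic form suggests an extension to graphical models. We determine how well the direct extension, with one normalizer for a vector of $n$ binary labels, can fit noisy labels. Let each label be flipped independently with probability $\eta\in(0,1/2)$, and let the features couple at most $k$ labels at a time. For fixed $t>1$ and $\eta$, and all $k\le\log_2(n/\log^8 n)$, the smallest log-loss per label is
$$h\big(\min\{1/2,\ \eta n^{1/k}\}\big)+o(1),$$
where $h$ is the binary entropy. Below logarithmic order, the model is therefore asymptotically no better per label than the uniform distribution. Logistic regression attains the optimal value $h(\eta)$ with $k=1$. The lower bound extends to every $\phi$-exponential family, with $\phi$ continuous, whose binary loss is of robust Type I or II. For fixed $k\ge2$ and $t\ge1+1/n$, we find the best gain over the uniform distribution up to a constant factor. For fixed $k$, $t$ and $\eta$, we also show that an $O(n^{-1/2})$ fraction of outliers can dictate the most probable label vector of the unregularized population fit.

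## 1. INTRODUCTION

In structured classification, an input $x$ comes with a vector of labels $y\in\{0,1\}^n$, such as one label for each pixel of an image. A conditional random field (Lafferty et al., 2001) models the labels by
$$p(y\mid x;\theta)=\exp\big(\langle\Phi(x,y),\theta\rangle-G(x;\theta)\big),$$
and is trained by minimizing the log-loss $-\log p(y\mid x;\theta)$. We say that the model has *order* $k$ if, for every $x$, each feature is a sum of functions of at most $k$ labels. Equivalently, each feature is a polynomial of degree at most $k$ in $y$. Chains, grids and fully connected pairwise models all have order 2.

To reduce the influence of mislabeled data, Ding and Vishwanathan (2010) and Ding et al. (2013) replace $\exp$ by $\exp_t(u)=[1+(1-t)u]_+^{1/(1-t)}$ with $t>1$. Their $t$-logistic regression uses
$$p(y\mid x;\theta)=\exp_t\big(\langle\Phi(x,y),\theta\rangle-G_t(x;\theta)\big),\tag{1}$$
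where $G_t$ makes the probabilities sum to one. Ding et al. (2013) analyze (1) for binary and multiclass labels. A main reason they give for preferring it to other non-convex losses is that a probability model can be carried over to graphical models, a direction pursued by Ding (2013). We call (1) with $y\in\{0,1\}^n$ *structured $t$-logistic regression*.

This paper shows that label noise sets a sharp limit on this extension. Suppose that every label is flipped independently with probability $\eta$. For fixed $t>1$ and $k\le\log_2(n/\log^8n)$, the best model of order $k$ pays, to leading order, as if the noise rate were $\min\{1/2,\eta n^{1/k}\}$. The obstruction lies in the model class, so it holds for every choice of parameters, however large, and for every dependence of the features on $x$. Table 1 summarizes the comparison. Logarithms are natural unless a base is shown, and $h(q)=-q\log q-(1-q)\log(1-q)$.

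Table 1: Infimum of the log-loss per label as $n\to\infty$, for a single input and a fixed noise rate $\eta\in(0,1/2)$. The uniform distribution has loss $\log 2$.

| Labels and order | $t=1$ | Fixed $t>1$ |
|---|---|---|
| No noise, $k\ge1$ | $0$ | $0$ |
| Noise, fixed $k\ge2$ | $h(\eta)$ | $\log2-\Theta(n^{-1/2})$ |
| Noise, $k\le\log_2(n/\log^8n)$ | $h(\eta)$ | $h(\min\{1/2,\eta n^{1/k}\})+o(1)$ |
| Noise, $k/\log n\to\infty$ | $h(\eta)$ | $h(\eta)+o(1)$ |

Section 2 reviews robust losses and the facts about polynomials that we use. Section 3 states the bounds on the log-loss, and Section 4 presents the lemmas behind them. Section 5 derives a consequence for predicted labels. Section 6 discusses what remains open. The proofs are in the appendices.

## 2. BACKGROUND

We first recall the notion of robustness that our lower bounds cover. We then review earlier work on label noise and on polynomials of independent bits.

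### 2.1 Robust $\phi$-Exponential Families

Let $\phi$ be continuous, positive and non-decreasing on $(0,\infty)$. The function $\exp_\phi$ is the inverse of $v\mapsto\int_1^v dw/\phi(w)$ (Naudts, 2004). Using $\exp_\phi$ in (1) gives a $\phi$-exponential family, and $\phi(w)=w^t$ gives back $\exp_t$. For $u\ge0$ we write
$$\psi(u)=\exp_\phi(-u),\qquad \ell(u)=-\log\psi(u).$$

Ding et al. (2013) classify a binary margin loss $l$ by the limit of $|u\,l'(u)|$ as $u\to-\infty$. The loss is of Type 0, I or II when this limit is infinite, finite and positive, or zero, respectively. The logistic loss is of Type 0 and the $t$-logistic loss is of Type I. We use a quantitative form of this criterion.

**Definition 2.1** *The function $\phi$ is $\beta$-robust if $\psi(u)>0$ and $u\,\ell'(u)\le\beta$ for all $u\ge0$.*

If the binary loss of a $\phi$-exponential family is finite and of Type I or II, then $\phi$ is $\beta$-robust for some finite $\beta$. This is verified in Appendix J. Integrating the definition gives
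$$\psi(\Lambda u)\ge\Lambda^{-\beta}\psi(u)\qquad(\Lambda\ge1,\ u\ge0).\tag{2}$$

**Example 1 ($t$-exponential)** Let $t>1$ and $\beta=1/(t-1)$. Then $\psi(u)=(1+u/\beta)^{-\beta}$ and $u\ell'(u)=\beta u/(\beta+u)$, so the family is $\beta$-robust. Whenever $t$ is given, $\beta$ denotes $1/(t-1)$.

### 2.2 Label Noise

Long and Servedio (2010) showed that random label noise defeats convex potential boosters. Their dataset is one on which $t$-logistic regression outperforms logistic regression (Ding et al., 2013). On the other hand, van Rooyen et al. (2015) gave numerical evidence that the $t$-logistic loss is not immune to such noise. Amid et al. (2019a,b) added a second temperature to bound the loss, while keeping the $t$-exponential model for the probabilities.

These works concern binary labels, or multiclass models with a separate score for each class. With a separate score for each class, (1) can represent every positive distribution at a given input, which is why the loss is Bayes-risk consistent. A model of order $k$ ties the $2^n$ scores together. We are not aware of an earlier lower bound for robust families in this setting.

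The closest hint is the multivariate Student's distribution. It has $t=1+2/(v+n)$ in dimension $n$ with $v$ degrees of freedom (Ding et al., 2013, Example 4). There, integrability forces $t$ towards 1. On a finite set of label vectors, there is no such constraint.

### 2.3 Polynomials of Independent Bits

A polynomial with many disjoint monomials of top degree is unlikely to take any one value. Razborov and Viola (2013) proved a bound of this kind. They combined it with a degree reduction, which fixes the variables of a maximal disjoint family of monomials. We use the same reduction.

Meka et al. (2016) gave bounds that are non-trivial up to degree $c\log r/\log\log r$ for $r$ disjoint monomials, including for biased bits. Grebennikov (2026) obtained the optimal order of the vanishing probability in fixed degree. We need small intervals, biased bits and logarithmic degree at the same time, so Section 4 derives a suitable version from the following theorem. Here $\operatorname{sign}(0)=1$.

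**Theorem 2.2 (Noise sensitivity (OpenAI, 2026; Peres, 2004))** *Let $P$ be a real polynomial of degree at most $d$, and let $m\ge1$ be an integer. Let $x$ be uniform on $\{\pm1\}^n$, and obtain $x'$ by flipping each coordinate independently with probability $1/(2m)$. Then*
$$\Pr[\operatorname{sign}P(x)\ne\operatorname{sign}P(x')]\le 6d/\sqrt m.$$

This combines the solution of the asymptotic Gotsman–Linial conjecture by OpenAI (2026) with a reduction of Peres (2004). Since the former is a recent preprint, Appendix A contains a proof. Neither the theorem nor its method is ours.

## 3. STRUCTURED CLASSIFICATION

Fix an input $x$ and its clean label vector. Replacing $y_i$ by $1-y_i$ preserves degrees, so we may take the clean vector to be zero. The noisy vector then has the law $\mu_\eta$ of $n$ independent Bernoulli$(\eta)$ bits. The risk of a distribution $p$ is
$$R_\eta(p)=\mathbb E_{y\sim\mu_\eta}[-\log p(y)].$$

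A *$\phi$-model of order $k$* is a distribution $p(y)=\psi(f(y))$, where $f$ is a polynomial of degree at most $k$. In the notation of (1), $f(y)=G_\phi(x;\theta)-\langle\Phi(x,y),\theta\rangle$. When $\phi$ is $\beta$-robust, we have $0<p(y)<1$, and hence $f(y)>0$, for all $y$.

The $t$-models of order $k$ are exactly the distributions
$$p(y)\propto g(y)^{-\beta},\qquad g>0\text{ on }\{0,1\}^n,\quad\deg g\le k.\tag{3}$$
In one direction, take $g=1+f/\beta$. In the other, rescale $g$ so that $\sum_y g(y)^{-\beta}=1$ and take $f=\beta(g-1)$.

Let $R^*_\eta(n,k,t)$ be the infimum of $R_\eta$ over these models, and write $|y|=\sum_i y_i$. Without noise, the choice $g=1+L|y|$ with $L\to\infty$ drives the risk to zero. With noise, the smallest risk of any distribution is $nh(\eta)$. Logistic regression of order 1 attains this value. Our main result describes the situation for $t>1$.

**Theorem 3.1** *Fix $\eta\in(0,1/2)$ and $t>1$. As $n\to\infty$, uniformly over integers $1\le k\le\log_2(n/\log^8n)$,*
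$$\frac1nR^*_\eta(n,k,t)=h\big(\min\{1/2,\ \eta n^{1/k}\}\big)+o(1).\tag{4}$$
*In the same range, the lower bound in (4) holds for all $\phi$-models of order $k$ with $\phi$ $\beta$-robust and $\beta$ fixed. The upper bound holds uniformly over all $k\ge1$.*

For $\eta<1/4$, the theorem gives a sharp threshold at
$$k^*=\frac{\log n}{\log(1/(2\eta))}.$$
For $k\le k^*$, the best risk per label tends to $\log2$. For $k\ge(1+\delta)k^*$ with $\delta>0$ fixed, it stays a constant below $\log 2$. For example, $k^*=\log_5n$ at 10% noise.

The next bound holds at every $n\ge2$ and shows the role of the robustness constant.

**Theorem 3.2** *There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $k\ge1$ and $\eta\in(0,1/2)$, and let $\phi$ be $\beta$-robust. Every $\phi$-model $p$ of order $k$ satisfies*
$$R_\eta(p)\ge n\log2-12\beta k^2\log n-Ck^2\sqrt{n/\eta^k}.$$

For fixed $k\ge2$, both correction terms are necessary.

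**Theorem 3.3** *Fix $k\ge2$ and $\eta\in(0,1/2)$. As $n\to\infty$, uniformly over $t\ge1+1/n$,*
$$n\log2-R^*_\eta(n,k,t)=\Theta\Big(\min\Big\{n,\ \sqrt n+\frac{\log n}{t-1}\Big\}\Big).$$

Hence a model of fixed order gains a constant per label only if $\beta=\Omega(n/\log n)$. The robustness constant has to grow almost linearly with the number of labels.

The lower bounds hold for each input and each clean vector separately. By averaging, they hold for the test log-loss under any distribution of inputs and clean labels, whatever the training set, regularizer or optimizer.

## 4. LEVEL SETS

Property (2) says that points with comparable values of $f$ have comparable probabilities. To gain $\Omega(n)$ in log-loss with $\beta$ fixed, $f$ must be exponentially smaller on many noisy vectors than on most of the cube. This section shows how large such a level set must be, and how to build a model from a zero set.

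### 4.1 Anti-Concentration

For $g$ on $\{\pm1\}^r$, let $D_ig(x)=g(x)-g(x^{\oplus i})$, where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. The first lemma says that $g$ is rarely small at a point where many of these differences are large. Chang et al. (2026) prove a related tail bound for threshold functions, with a factor $(\log m)^{K_k}$ in degree $k$. The gap between our two thresholds allows a factor linear in $k$.

**Lemma 4.1** *Let $g$ have degree at most $k$ on $\{\pm1\}^r$, where $r\le n$. Let $A(x)=\{i:|D_ig(x)|\ge200\sqrt n\}$. For uniform $x$ and every integer $m\ge1$,*
$$\Pr\big[|g(x)|\le1,\ |A(x)|\ge2m\big]\le2000\,k/\sqrt m.$$

In the next two lemmas, $f$ is a multilinear polynomial of degree at most $k$ in at most $n$ variables, with $n\ge2$. The vector $y$ has independent Bernoulli$(\rho)$ coordinates with $0<\rho\le1/2$. Further, $b>0$, $r\ge1$ is an integer, and $C_0=6000$.

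**Lemma 4.2** *Let $k\ge1$. Suppose that $f$ has $r$ monomials of degree $k$ on disjoint sets of variables, each with a coefficient of magnitude at least $200\cdot2^k\sqrt n\,b$. Then*
$$\Pr[|f(y)|\le b]\le C_0k/\sqrt{r\rho^k}.$$

### 4.2 Flat Subcubes

Call $y$ *flat* if there is a set $T$ of at most $k^2r$ coordinates such that $|f(z)|\le n^{12k^2}b$ for every binary $z$ that agrees with $y$ on $T$.

**Lemma 4.3** *For every $k\ge0$ and every $f$ of degree at most $k$,*
$$\Pr[|f(y)|\le b\text{ and }y\text{ is not flat}]\le C_0k/\sqrt{r\rho^k}.$$

The factor $n^{1/k}$ in (4) comes from sampling the noise in two stages. First choose a set of labels with density $q$, and then flip each of them with probability $\rho=\eta/q$. If $\rho^{-k}$ is somewhat smaller than $n$, Lemma 4.3 allows us to flip all but $o(n)$ of the chosen labels while keeping $f$ small. A level set that captures noise of rate $\eta$ therefore forces a slightly higher level set to come close to noise of rate $q$.

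### 4.3 From Zero Sets to Models

Our main constructions use the following converse.

**Lemma 4.4** *Let $N:\{0,1\}^n\to\{0\}\cup[1,M]$ have degree at most $k$ and a non-empty zero set $Z$. For every $t>1$, some $t$-model $p$ of order $k$ has $p\ge1/(2|Z|)$ on $Z$, and $p\ge2^{-n-1}(1+M)^{-\beta}$ everywhere. In particular,*
$$R_\eta(p)\le n\log2-\mu_\eta(Z)\log\frac{2^n}{|Z|}+\log2+\beta\log(1+M).\tag{5}$$

For Theorem 3.1, we take $N$ to be a sum of random monomials. For the term $\sqrt n$ in Theorem 3.3, we take $N=(|y|-\lfloor\eta n\rfloor)^2$. The four lemmas are proved in Appendices E to H.

## 5. ROBUSTNESS TO OUTLIERS

For fixed $k$, $t$ and $\eta$, a noisy example can gain only $O(\sqrt n)$ on average over the uniform distribution. An outlier that is repeated exactly can gain almost $n\log2$. A small fraction of such outliers therefore outweighs the rest of the data.

**Theorem 5.1** *Fix $t>1$, $k\ge1$ and $\eta\in(0,1/2)$. There are constants $K$ and $n_0$ such that the following holds for all $n\ge n_0$, $y^\dagger\in\{0,1\}^n$ and $\epsilon\in[K/\sqrt n,1)$. The unregularized contaminated risk*
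$$(1-\epsilon)R_\eta(p)-\epsilon\log p(y^\dagger)$$
*has a minimizer among the $t$-models of order $k$. Every minimizer has $y^\dagger$ as its unique most probable vector.*

Take $y^\dagger$ to be the complement of the clean vector. The most probable vector is then wrong on all $n$ labels. For $k=1$, predicting each label from its marginal gives the same result, because moving any coordinate towards $y^\dagger$ increases the probability.

Logistic regression of order 1 matches the marginals of the data. It recovers every clean label whenever $\epsilon<(1/2-\eta)/(1-\eta)$. With the same first-order features, it thus tolerates a constant fraction of outliers, while $t$-logistic regression tolerates only a vanishing fraction. This does not contradict Bayes-risk consistency, since $y^\dagger$ is also the mode of the contaminated distribution.

## 6. CONCLUSION AND DISCUSSIONS

For fixed $t>1$ and a fixed positive noise rate, structured $t$-logistic regression needs order $\Omega(\log n)$ to gain a constant per label over the uniform distribution. Order $O(\log n)$ suffices. Replacing $\exp_t$ by another fixed $\beta$-robust function does not lower this requirement.

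We have not proved the lower bound in (4) for $k>\log_2(n/\log^8n)$, because the two-stage argument needs $\rho\le1/2$. Consequently, for $\eta>1/4$ we locate the threshold only up to a constant factor. Our constants are also large, so the results describe scaling and do not predict performance at a particular small $n$.

The results concern models that apply one heavy-tailed function to the total score. A product of separate binary $t$-logistic models is not of the form (1), and it can represent $\mu_\eta$ exactly. This suggests placing the heavy tails on the individual factors of a graphical model.

## Appendix A. Proof of Theorem 2.2

**Proof** Let $F=\operatorname{sign}P$, and let $s$ be the average over $x$ of the number of $i$ with $F(x)\ne F(x^{\oplus i})$. We first show that $s\le8d\sqrt n$, which is the result of OpenAI (2026). After adding a small positive constant, we may assume that $P$ has no zeros on the cube.

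Let $N=2^n$, and let $V_j=\{\sqrt{|P|}\,g:\deg g\le j\}\subseteq\mathbb R^N$, with $V_{-1}=\{0\}$. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, which has rank $\binom nj$. Set $M=\sum_j(j-n/2)\Pi_j$. Then $\|M\|_F^2=Nn/4$.

Multiplication by $x_i$ is a symmetric orthogonal matrix $X_i$ that maps $V_j$ into $V_{j+1}$. Hence $\Pi_aX_i\Pi_b=0$ when $|a-b|>1$. Let $\omega=\sqrt{-1}$ and $U=\sum_j\omega^j\Pi_j$. Comparing blocks gives
$$MX_i-X_iM=\frac{UX_iU^*-U^*X_iU}{2\omega}.$$
This matrix has operator norm at most 1, and its entries are $M_{xy}(y_i-x_i)$. Therefore
$$\sum_{y:\,y_i\ne x_i}M_{xy}^2\le1/4\qquad\text{for all }x,i.\tag{6}$$

Let $m_0$, $m_1$ and $m_2$ be the sums of $M_{xy}^2$ over ordered pairs at Hamming distance 0, 1 and at least 2. Summing (6) gives $m_1+2m_2\le Nn/4=m_0+m_1+m_2$. Thus $m_2\le m_0$ and $m_1\ge Nn/4-2m_0$.

Let $m_*$ be the part of $m_1$ from pairs with $F(x)\ne F(y)$. By (6), $m_1\le N(n-s)/4+m_*$. It follows that $Ns\le8(m_0+m_*)$.

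Let $H$ be multiplication by $F(x)\prod_ix_i$. This function takes equal values on each pair counted by $m_0$ or $m_*$. Hence
$$s\le\frac2N\|MH+HM\|_F^2=\frac2N\sum_{a,b}(a+b-n)^2\|\Pi_aH\Pi_b\|_F^2.\tag{7}$$
Since $H$ is orthogonal, the numbers $\|\Pi_aH\Pi_b\|_F^2/N$ form the law of a pair $(A,B)$ with Binomial$(n,1/2)$ marginals. They vanish when $a+b+d<n$, because $\prod_ix_i$ is orthogonal to every polynomial of degree below $n$.

Thus $S=A-n/2$ and $T=n/2-B$ have the same law, and $T-S\le d$. Put $\gamma(u)=u|u|$. Then
$$\mathbb E(S-T)^2\le2\,\mathbb E|\gamma(T)-\gamma(S)|=4\,\mathbb E[\gamma(T)-\gamma(S)]_+\le4d\,\mathbb E(|S|+|T|)\le4d\sqrt n.$$
With (7), this gives $s\le8d\sqrt n$.

Now follow Peres (2004). Assign each coordinate $i$ independently to a uniform bucket $c(i)\in\{1,\dots,2m\}$. Put $x_i=z_i\sigma_{c(i)}$, where $z$ and $\sigma$ are uniform sign vectors. Flipping one uniformly chosen coordinate of $\sigma$ produces the pair $(x,x')$ of the theorem. For fixed $c$ and $z$, $P$ has degree at most $d$ in $\sigma$. The probability of a sign change is therefore at most $8d\sqrt{2m}/(2m)\le6d/\sqrt m$. ∎

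## Appendix B. Proof of Theorem 3.1

**Proof** *Lower bound.* Let $p=\psi(f)$ have order $k$, with $\phi$ $\beta$-robust. Set
$$n'=\frac n{\log^8n},\qquad q=\min\{1,\eta(n')^{1/k}\},\qquad\bar q=\min\{q,1/2\},\qquad\rho=\eta/q.$$
Since $2^k\le n'$ and $\eta<1/2$, we have $\rho\le1/2$. We also have $\rho^{-k}\le n'$. Set
$$\delta=\frac1{\log n},\qquad r=\lceil C_0^2k^2n'/\delta^2\rceil,\qquad D=k^2r,\qquad\Lambda=n^{12k^2}.$$
Then $C_0k/\sqrt{r\rho^k}\le\delta$, $D=O(n/\log^2n)$ and $\log\Lambda=O(\log^3n)$.

Take $n$ large enough that $3\delta<1$. Let $b$ be the smallest value of $f$ with $\mu_\eta(f\le b)\ge3\delta$, and let $E=\{y:f(y)\le\Lambda b\}$. By (2), $1\ge|E|\Lambda^{-\beta}\psi(b)$. Since $\mu_\eta(f<b)<3\delta$, and $\ell$ is non-negative and non-decreasing,
$$R_\eta(p)\ge(1-3\delta)\ell(b)\ge(1-3\delta)\big(\log|E|-\beta\log\Lambda\big).\tag{8}$$

To bound $|E|$, draw $z\sim\mu_q$. Obtain $y$ by keeping each one of $z$ independently with probability $\rho$. Obtain $w$ in the same way with probability $\bar q/q$. Then $y\sim\mu_\eta$ and $w\sim\mu_{\bar q}$.

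Given $z$, apply Lemma 4.3 to $f$ with the variables outside the support of $z$ set to zero. Averaging over $z$, the vector $y$ is flat for this restriction with probability at least $3\delta-\delta=2\delta$. In that event, replacing the coordinates of $w$ in the corresponding set $T$ by those of $y$ gives a point of $E$. Hence the set of points within Hamming distance $D$ of $E$ has $\mu_{\bar q}$-measure at least $2\delta$.

By Chebyshev's inequality, the points with $|w|<\bar qn-\sqrt{n/\delta}$ have measure at most $\delta$. Since $\eta\le\bar q\le1/2$, every other point satisfies
$$\mu_{\bar q}(w)=e^{-nh(\bar q)}\Big(\frac{1-\bar q}{\bar q}\Big)^{\bar qn-|w|}\le e^{-nh(\bar q)}\,\eta^{-\sqrt{n/\delta}}.$$
A Hamming ball of radius $D$ has at most $(n+1)^D$ points. Therefore
$$\log|E|\ge nh(\bar q)-\sqrt{n/\delta}\,\log\frac1\eta-\log\frac1\delta-D\log(n+1)=nh(\bar q)-o(n).$$
By (8), $R_\eta(p)\ge nh(\bar q)-o(n)$.

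If $\bar q=1/2$, this is the claim. Otherwise $k>\log n'/\log(1/(2\eta))$. Then $(n/n')^{1/k}\to1$ uniformly, so $\bar q=\min\{1/2,\eta n^{1/k}\}-o(1)$. The claim follows from the uniform continuity of $h$.

*Upper bound.* If $\eta n^{1/k}\ge1/2$, use the uniform distribution. If $k>\log^2n$, replace $k$ by $\lfloor\log^2n\rfloor$, which changes $\eta n^{1/k}$ by $o(1)$. We may thus assume
$$\frac{\log n}{\log(1/(2\eta))}<k\le\log^2n.$$

Let $M=\lceil\eta^{-k}/\log n\rceil$. Since $\eta^k<1/n$, we have $M\eta^k\le2/\log n$. Choose indices $i(a,j)$ independently and uniformly from $\{1,\dots,n\}$, and put
$$N(y)=\sum_{a=1}^M\prod_{j=1}^ky_{i(a,j)},\qquad Z=\{y:N(y)=0\}.$$
A point with $|y|=vn$ lies in $Z$ with probability $(1-v^k)^M$. Splitting at $v=\eta(1+1/k)$ and using Chebyshev's inequality,
$$\mathbb E[1-\mu_\eta(Z)]\le\frac{k^2}{\eta n}+eM\eta^k=o(1).$$
Let $q_1=\eta(n\log n)^{1/k}$, so that $Mq_1^k\ge n$. The expected number of points of $Z$ with $|y|\ge q_1n$ is at most $(2/e)^n$.

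By Markov's inequality, some choice of indices gives $\mu_\eta(Z)=1-o(1)$ and $Z\subseteq\{|y|<q_1n\}$. The entropy bound for Hamming balls then gives $\log|Z|\le nh(\min\{1/2,q_1\})$. Since $\log(1+M)=O(\log^2n)$, inequality (5) yields a model with risk at most $\log|Z|+o(n)$. Finally, $(\log n)^{1/k}\to1$ uniformly, so $q_1=\eta n^{1/k}+o(1)$. ∎

## Appendix C. Proof of Theorem 3.2

**Proof** Write $p=\psi(f)$, $\Lambda=n^{12k^2}$ and $X(y)=\log(2^np(y))$. We show that for all $s>0$,
$$\mu_\eta(X>s+\beta\log\Lambda)\le\frac{\sqrt2\,C_0k^2}{\sqrt{s\eta^k}}.\tag{9}$$
For $s<k^2$, the right side exceeds 1. Otherwise let $r=\lfloor s/k^2\rfloor\ge s/(2k^2)$. We may assume that the event in (9) is non-empty. Let $b$ be the largest value of $f$ on it, so that $\psi(b)>2^{-n}e^s\Lambda^\beta$.

If some point were flat, at least $2^{n-k^2r}\ge2^ne^{-s}$ points would have $f\le\Lambda b$. By (2), each would have probability greater than $2^{-n}e^s$, which is impossible. So no point is flat, and Lemma 4.3 with $\rho=\eta$ gives (9).

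Since $X\le n$, integrating (9) over $0<s<n$ gives
$$n\log2-R_\eta(p)=\mathbb E_{\mu_\eta}X\le\beta\log\Lambda+2\sqrt2\,C_0k^2\sqrt{n/\eta^k}.\qquad∎$$

## Appendix D. Proof of Theorem 3.3

**Proof** Let $\Gamma=n\log2-R^*_\eta(n,k,t)$, and note that $\beta\le n$. The upper bound on $\Gamma$ follows from Theorem 3.2 and $R^*_\eta\ge0$. For the lower bound, we use two models of order 2. Below, $n$ is large and the positive constants $c_1,c_2$ depend only on $\eta$.

First take $N=(|y|-\lfloor\eta n\rfloor)^2\le n^2$. Its zero set has $|Z|\le e^{nh(\eta)}$, and $\mu_\eta(Z)=\Theta(n^{-1/2})$ by Stirling's formula. Inequality (5) gives
$$\Gamma\ge c_1\sqrt n-3\beta\log n.\tag{10}$$

Next use (3) with $g(y)=1+(|y|-\eta n)^2/n^{3/2}$. Then $\mathbb E_{\mu_\eta}\log g\le n^{-1/2}$. Put $q=(\eta+1/2)/2$. Splitting the cube at $|y|=qn$,
$$\sum_yg(y)^{-\beta}\le e^{nh(q)}+2^n\big(1+(q-\eta)^2\sqrt n\big)^{-\beta}.$$
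The risk equals $\beta\,\mathbb E_{\mu_\eta}\log g+\log\sum_yg(y)^{-\beta}$. Hence
$$\Gamma\ge\min\big\{n(\log2-h(q)),\ \beta\log(1+(q-\eta)^2\sqrt n)\big\}-\frac\beta{\sqrt n}-\log2.$$
Since $\beta\le\min\{n,\beta\log n\}$, it follows that
$$\Gamma\ge c_2\min\{n,\beta\log n\}-\log2.\tag{11}$$
Use (10) when $\beta\log n\le c_1\sqrt n/6$, and (11) otherwise. ∎

## Appendix E. Proof of Lemma 4.1

**Proof** Let $I$ contain each coordinate independently with probability $1/m$. Obtain $x'$ from $x$ by drawing the coordinates in $I$ afresh. This is the noise of Theorem 2.2. Define
$$B(x)=\big\{i:\Pr[\,|D_ig(x')|>2\mid x\,]\ge1/4\big\}.$$
We divide the points with $|g(x)|\le1$ and $|A(x)|\ge2m$ into two classes.

*Points with $|B(x)|\ge m$.* Fix such an $x$ and a subset $B'\subseteq B(x)$ of size $m$. Let $W=|I\cap B'|$, so that $\mathbb EW^2\le2$.

The value $|D_ig(x')|$ does not depend on $x'_i$. When it exceeds 2, at least one value of $x'_i$ gives $|g(x')|>1$. Conditioning on $i\in I$ makes $x'_i$ uniform and leaves the law of the other coordinates unchanged. Hence $\Pr[|g(x')|>1\mid i\in I]\ge1/8$ for $i\in B'$, and
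$$\mathbb E\big[W\,\mathbf 1\{|g(x')|>1\}\big]\ge1/8.$$
By the Cauchy–Schwarz inequality, $\Pr[|g(x')|>1\mid x]\ge1/128$. Theorem 2.2, applied to $1-g^2$, shows that this class has measure at most $128\cdot12k/\sqrt m$.

*Points with $|B(x)|<m$.* Let $J$ be an independent copy of $I$, and define
$$v_J(x)=\big(20\sqrt n,\ (D_ig(x))_{i\in J}\big).$$
Fix $x$ in this class. Since $|A(x)\setminus B(x)|\ge m$, the set $J$ misses $B(x)$ and meets $A(x)$ with probability at least $e^{-1}(1-e^{-1})>1/5$. Fix such a $J$.

Let $u$ and $u'$ be the unit vectors in the directions of $v_J(x)$ and $v_J(x')$. Let $L=\{i\in J:|D_ig(x')|>2\}$. The first coordinate of $u$ is at most $1/10$, because $J$ meets $A(x)$. The part of $u'$ on $J\setminus L$ has norm at most $2\sqrt r/(20\sqrt n)\le1/10$. Therefore
$$\langle u,u'\rangle\le1/5+\|u_L\|_2.$$
Since $J$ misses $B(x)$, we have $\mathbb E\|u_L\|_2^2=\sum_{i\in J}u_i^2\Pr[i\in L]\le1/4$. Thus $\mathbb E\langle u,u'\rangle\le7/10$.

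We now use a random hyperplane, as in Goemans and Williamson (1995). For an independent standard Gaussian vector $\xi$, the signs of $\langle\xi,u\rangle$ and $\langle\xi,u'\rangle$ differ with probability
$$\frac{\arccos\langle u,u'\rangle}\pi\ge\frac{1-\langle u,u'\rangle}\pi.$$
Averaging over $J$, $\xi$ and $x'$, the polynomial $\langle\xi,v_J(\cdot)\rangle$ changes sign between $x$ and $x'$ with probability at least $3/(50\pi)>1/60$. The law of $(J,\xi)$ does not depend on $x$, and this polynomial has degree at most $k$. By Theorem 2.2, this class has measure at most $60\cdot6k/\sqrt m$.

The two bounds add up to $1896\,k/\sqrt m$. ∎

## Appendix F. Proof of Lemma 4.2

**Proof** Rescale so that $b=1$, and let $\nu=r\rho^k$. The claim is trivial for $\nu<4$, so assume $\nu\ge4$. Let $T_1,\dots,T_r$ be the variable sets of the given monomials, and let $y'$ be an independent copy of $y$. Let $S$ count the indices $i$ for which replacing $y_{T_i}$ by $y'_{T_i}$ changes $f$ by at least $200\sqrt n$ in absolute value.

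Fix $y$ and $i$. Since $\deg f\le k$, the alternating sum of $f-f(y)$ over the $2^k$ assignments to $T_i$ equals the coefficient of the $i$-th monomial. Some assignment therefore changes $f$ by at least $200\sqrt n$. The block $y'_{T_i}$ equals it with probability at least $\rho^k$.

Given $y$, the contributions to $S$ are independent. So $S$ dominates a Binomial$(r,\rho^k)$ variable, and Chebyshev's inequality gives $\Pr[S<\nu/2]\le4/\nu$.

For $x\in\{\pm1\}^r$, let $g(x)$ be the value of $f$ after $y_{T_i}$ is replaced by $y'_{T_i}$ for every $i$ with $x_i=-1$. Each argument of $f$ is affine in $x$, so $\deg g\le k$. Exchanging $y_{T_i}$ and $y'_{T_i}$ preserves the law of $(y,y')$. Hence, for every $x$, the pair $(g(x),|A(x)|)$ has the same law as $(f(y),S)$.

Apply Lemma 4.1 for fixed $(y,y')$ with $m=\lfloor\nu/4\rfloor\ge\nu/8$, and average. This gives
$$\Pr[|f(y)|\le1]\le\frac4\nu+\frac{2000\sqrt8\,k}{\sqrt\nu}\le\frac{6000\,k}{\sqrt\nu}.\qquad∎$$

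## Appendix G. Proof of Lemma 4.3

**Proof** We use induction on $k$. For $k=0$, the polynomial is constant, so $|f(y)|\le b$ implies that $y$ is flat.

Let $k\ge1$. Call a monomial of degree $k$ *heavy* if its coefficient has magnitude at least $200\cdot2^k\sqrt n\,b$. Choose a maximal family of heavy monomials on disjoint sets of variables. If it has at least $r$ members, Lemma 4.2 proves the claim.

Otherwise, let $U$ be the set of its variables. Then $|U|\le kr$, and every heavy monomial meets $U$. Let $f_0$ be the sum of the terms of degree $k$ that are not heavy. There are at most $n^k/k!$ such terms, and $2^k/k!\le2$. So on the whole cube,
$$|f_0|\le Kb,\qquad K=400\,n^{k+1/2}.$$

Condition on $y_U$. The restriction $f_1$ of $f-f_0$ has degree at most $k-1$, and $|f(y)|\le b$ implies $|f_1(y)|\le(1+K)b$. Apply the induction hypothesis to $f_1$ at level $(1+K)b$. Its exceptional event has probability at most $C_0(k-1)/\sqrt{r\rho^{k-1}}\le C_0k/\sqrt{r\rho^k}$.

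Outside this event, $|f(y)|\le b$ implies that $y$ is flat for $f_1$, with some set $T_1$. Put $T=U\cup T_1$, so that $|T|\le kr+(k-1)^2r\le k^2r$. Every $z$ that agrees with $y$ on $T$ satisfies
$$|f(z)|\le\big(n^{12(k-1)^2}(1+K)+K\big)b\le801\,n^{k+1/2}\,n^{12(k-1)^2}b\le n^{12k^2}b.$$
The last step uses $801\le n^{10}$ and $k+21/2\le12(2k-1)$. Thus $y$ is flat for $f$. ∎

## Appendix H. Proof of Lemma 4.4

**Proof** Let $L=(2^n/|Z|)^{1/\beta}\ge1$, and use (3) with $g=1+LN$. The normalizing sum is at most $|Z|+2^nL^{-\beta}=2|Z|$. We have $g=1$ on $Z$ and $g\le L(1+M)$ everywhere. This gives both pointwise bounds. Averaging their logarithms under $\mu_\eta$ gives (5). ∎

## Appendix I. Proof of Theorem 5.1

**Proof** Let $Q=(1-\epsilon)\mu_\eta+\epsilon\delta_{y^\dagger}$, so that the contaminated risk is $\mathbb E_Q[-\log p]$. By (3), the models are the positive distributions $p$ for which $p^{1-t}$ has degree at most $k$. This set is closed in the open simplex. Since $Q$ has full support, the risk tends to infinity at the boundary. A minimizer therefore exists.

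Let $p$ be a minimizer, let $g=p^{1-t}$, and let $d(y)$ be the Hamming distance from $y$ to $y^\dagger$. The function $d$ has degree 1, so $g+sd$ defines a model for all small $|s|$. Its risk is
$$\beta\,\mathbb E_Q\log(g+sd)+\log\sum_y\big(g(y)+sd(y)\big)^{-\beta}.$$
The derivative at $s=0$ vanishes. Using $d(y^\dagger)=0$, we obtain
$$\sum_yd(y)p(y)^t=\sum_yQ(y)d(y)p(y)^{t-1}\le n\sum_y\mu_\eta(y)p(y)^{t-1}.\tag{12}$$

Let $a=(1-\eta)^{n/2}$. At most $1/a$ points have $p(y)>a$, and each has $\mu_\eta(y)\le a^2$. The right side of (12) is thus at most $n(a+a^{t-1})$. Hence there is $c=c(t,\eta)>0$ such that, for large $n$, $p(y)\le e^{-cn}$ for all $y\ne y^\dagger$.

Suppose that $y^\dagger$ is not the unique most probable vector. Then $p(y^\dagger)\le e^{-cn}$ as well. By Theorem 3.2, the contaminated risk is at least
$$(1-\epsilon)n\log2-c'\sqrt n+\epsilon cn,$$
where $c'$ depends only on $t$, $k$ and $\eta$. On the other hand, Lemma 4.4 with $N=d$ gives a model whose contaminated risk is at most
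$$(1-\epsilon)n\log2+\log2+\beta\log(1+n).$$
For $K=(c'+1)/c$ and large $n$, this contradicts the minimality of $p$. ∎

## Appendix J. Verification in Section 2.1

We verify that a finite binary loss of Type I or II comes from a $\beta$-robust $\phi$. At margin $-a$ with $a\ge0$, the binary loss is $l(-a)=\ell(v)$, where $v=v(a)$ solves
$$\psi(v)+\psi(v-a)=1.$$
Define $v_0$ by $\psi(v_0)=1/2$. Since $1/2\le\psi(v-a)\le1$, we have $a\le v\le a+v_0$. Finiteness of $l$ therefore implies that $\psi>0$ on $[0,\infty)$.

Using $\psi'=-\phi(\psi)$ and the monotonicity of $\phi$,
$$v'(a)=\frac{\phi(\psi(v-a))}{\phi(\psi(v))+\phi(\psi(v-a))}\ge\frac12.$$
For $a\ge v_0$, it follows that $a|l'(-a)|=a\,\ell'(v)v'(a)\ge v\,\ell'(v)/4$. The left side stays bounded as $a\to\infty$, so $v\,\ell'(v)$ is bounded for large $v$. It is also bounded on compact intervals, because $\ell'=\phi(\psi)/\psi$ is continuous. Hence $\phi$ is $\beta$-robust for some finite $\beta$.
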